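# APPROXIMATION TO BAYES RISK IN NON-FINITE GAMES BY RANDOM REWEIGHTING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper treats repeated play of a game in which player I may have infinitely many moves. The main result is a two-sided bound on the regret of one fixed strategy for player II: give the past moves independent random weights and play Bayes against the resulting measure. The bound holds in every game with bounded loss in which Bayes responses exist. The measure involves neither the loss nor a tuning constant. Yet the bound has the best possible exponent over games with polynomial covering numbers and over Hölder classes.

We use the notation of Gilliland [9]. Player I chooses $\epsilon\in M$, and player II chooses $\sigma$ from a set $N^*$ of loss functions on $M$. A move is identified with the unit mass at that move, and $w\sigma$ is the integral of $\sigma$ with respect to $w$. The Bayes envelope is $R(w)=\inf_\sigma w\sigma$, and $\sigma(w)$ denotes a minimizer. With $S_n=\epsilon_1+\cdots+\epsilon_n=nG_n$, the regret of a sequence strategy is

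$$\rho_n=\textstyle\sum_1^n E(\epsilon_i\sigma_i)-nR(G_n).$$

Hannan [10] obtained $\rho_n/n=O(n^{-1/2})$ for finite $M$ by adding a random measure to $S_{i-1}$. Gilliland [9] extended the method to games in which $M$ is totally bounded under

$$d(\epsilon,\epsilon')=\sup\nolimits_\sigma|\epsilon\sigma-\epsilon'\sigma|. \tag{1}$$

He rounds the moves to a growing net and places the random measure on the net. If $r$-separated sets have $O(r^{-q})$ points, his bound at its best tuning is of order $n^{-1/(q+2)}$.

We study instead the procedure

$$\sigma_i=\sigma(X_{i-1}),\qquad X_i=\textstyle\sum_{j\le i}Z_j\epsilon_j, \tag{2}$$

where the $Z_j$ are independent and, for example, uniform on $[0,1]$ or exponential. Under the two conditions mentioned above, Theorem 1 has the following consequences, each uniform in the sequence of moves.

(a) In every totally bounded game, $\rho_n/n\to0$. With $q$ as above, the order is $n^{-1/2}$ for $q<2$ and $n^{-1/q}$ for $q>2$. No strategy does better over these classes of games.

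(b) If the losses are uniformly Hölder of order $s$ in $\epsilon\in[0,1]^p$, the order is $n^{-\min(1/2,\,s/p)}$, with a logarithmic factor when $s\le p/2$. This exponent is also best possible.

(c) If in addition the loss satisfies a curvature condition and $s>p/2$, the order improves to $n^{-2s/(2s+p)}$, up to a logarithmic factor. Thus randomly weighted least squares has the minimax exponent for regression of individual sequences over a Hölder ball of any order.

(d) If the losses are uniformly analytic in $\epsilon\in[0,1]^p$, the regret is at most a power of $\log n$ times one plus the minimax regret of the particular game.

The change from adding to multiplying is essential. Section 4 shows that adding a non-negative random measure, chosen without regard to the loss or the moves, cannot do better than $n^{-1/(p+1)}$ for Lipschitz losses on $[0,1]^p$.

The exponents in (a)–(c) are already known to be attainable by strategies that are built from nets or bases and driven by the losses; see [3], [4], [8], [13] and [14]. The point here is that one random prior serves all of these games at once, at the cost of one Bayes response per stage. The problem of finding such priors is now called U-calibration [11].

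The procedure itself is not new. With exponential weights, $X_i$ is, after normalization, Rubin's Bayesian bootstrap [15]. Li and Tewari [12] proved consistency for Bernoulli weights when player II has finitely many actions. The closest results concern finite $M$. Dewasurendra [5] showed that exponential weights give regret $O((n|M|)^{1/2})$. Frongillo, Luo, Mehta and Schneider [7] showed that a smoothed variant is within a factor $O(|M|\log n)$ of minimax for every proper loss. Neither bound applies when $M$ is infinite.

Our proof uses the smoothed potentials of [1], chaining [6], and a variant of the eluder dimension of Russo and Van Roy [16] together with their counting argument. The rates come from the symmetry of the Hessian of the smoothed Bayes envelope, which allows the chaining to be done entirely in the analysis.

**2. The main result.** Two conditions on the component game are in force throughout:

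(A1) For each finitely supported $w\ge0$, some $\sigma\in N^*$ has $w\sigma=R(w)$.

(A2) $0\le\epsilon\sigma\le B$ for all $\epsilon$ and $\sigma$, where $0<B<\infty$.

The weights $Z_j$ are independent, identically distributed and non-negative. They have a finite third moment and a density that is bounded away from zero on some interval. We put $\mu=EZ_1$, and $C$ denotes constants that depend only on the law of $Z_1$. Ties among Bayes responses may be broken in any way, and $\sigma_1$ is arbitrary. Until Section 4, all measures have finite support, and they are signed unless marked non-negative.

The bound involves two characteristics of the game. The first is defined through the seminorm

$$\|w\|=\sup\nolimits_\sigma w\sigma-\inf\nolimits_\sigma w\sigma,$$

for which $\|\epsilon\|\le B$ and $\|\epsilon-\epsilon'\|\le2d(\epsilon,\epsilon')$. Write $|u|$ for Euclidean length. We call $\epsilon$ *$r$-dependent* on $\epsilon_1,\dots,\epsilon_k$ if

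$$\|\epsilon-\textstyle\sum_j u_j\epsilon_j\|\le r\quad\text{for some }u\text{ with }|u|\le1, \tag{3}$$

an empty sum being zero. Let $D(r)$ be the supremum of the lengths of sequences in which no term is $r$-dependent on its predecessors. Then $D$ is non-increasing and $D(B)=0$.

The second is a modulus of smoothness of the Bayes envelope,

$$\omega(m)=\sup\{2R(w)-R((1+h)w)-R((1-h)w)\}. \tag{4}$$

The supremum is over $w\ge0$ with $w(M)\le m$ and functions $h$ with $|h|\le1$ and $\int h^2dw\le1$. Since $R$ is positively homogeneous, $\omega(tm)\le t\omega(m)$ for $t\ge1$. For all $w$ and $v$,

$$\inf\nolimits_\sigma v\sigma\le R(w+v)-R(w)\le\sup\nolimits_\sigma v\sigma. \tag{5}$$

The expression in (4) is therefore at most $\|hw\|$, and so $\omega(m)\le Bm^{1/2}$.

We begin by reducing the regret to a sum of one-step terms. Let $R'(w;v)$ be the left derivative at $t=0$ of the concave function $R(w+tv)$, and put

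$$g(w,v)=R(w)+R'(w;v)-R(w+v)\ge0.$$

By (5), $R'(w;v)\le R'(w;v')+\sup_\sigma(v-v')\sigma$ and $R(w+v)\ge R(w+v')+\inf_\sigma(v-v')\sigma$. Hence

$$g(w,v)\le g(w,v')+\|v-v'\|. \tag{6}$$

If $\sigma$ is Bayes against $w$, then $R(w+v)-R(w)\le v\sigma\le R'(w;v)$. In particular,

$$R(X_{i-1}+\mu\epsilon_i)-R(X_{i-1})\le\mu\,\epsilon_i\sigma_i\le\mu R'(X_{i-1};\epsilon_i). \tag{7}$$

Since $Z_i$ is independent of $X_{i-1}$, the right side of (7) has expectation $E[R(X_i)-R(X_{i-1})+g(X_{i-1},Z_i\epsilon_i)]$. By Jensen's inequality, the left side has expectation at least $E[R(X_i)-R(X_{i-1})]$, and $ER(X_n)\le\mu R(S_n)$.

To bound $ER(X_n)$ from below, put $T_i=X_{i-1}+\mu(S_n-S_i)$. Replacing $\mu$ by $Z_i$ one index at a time gives

$$\mu R(S_n)-ER(X_n)=\textstyle\sum_1^nE[R(T_i+\mu\epsilon_i)-R(T_i+Z_i\epsilon_i)]\le\sum_1^nEg(T_i,Z_i\epsilon_i),$$

because $R(T_i+\mu\epsilon_i)\le R(T_i)+\mu R'(T_i;\epsilon_i)$. Summing (7) now yields

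$$-\textstyle\sum_1^nEg(T_i,Z_i\epsilon_i)\le\mu\rho_n\le\sum_1^nEg(X_{i-1},Z_i\epsilon_i). \tag{8}$$

Multiplying all weights by a constant does not change the Bayes responses. We may therefore suppose that their density is bounded away from zero on $[\alpha,\alpha+1]$ for some $\alpha\ge3$. It is then a mixture $c\varphi+(1-c)\varphi^*$ of two densities, where $0<c\le\frac12$ and

$$\varphi(y)=2\sin^2\pi(y-\alpha),\qquad\alpha\le y\le\alpha+1.$$

The density $\varphi$ is continuously differentiable on the line, has variance at most $\frac14$, and has Fisher information $4\pi^2$. The next lemma bounds a single term of (8) for weights with this density.

**LEMMA 1.** *Let $X=w+\sum_1^kY_j\epsilon_j$, where $w\ge0$, the $\epsilon_j$ are any moves, and the $Y_j$ are independent with density $\varphi$. Put $\Omega=\omega(w(M)+(\alpha+3)k)$. For a measure $v$, put*

$$\lambda(r)=\min\bigl(1,\ \inf\{|u|:\|v-\textstyle\sum_1^ku_j\epsilon_j\|\le r\}\bigr). \tag{9}$$

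*Then for every $\gamma>0$,*

$$Eg(X,v)\le(16\Omega+\|v\|)\lambda(\gamma)^2+151\int_0^\gamma\lambda(r)\,dr.$$

**PROOF.** If $\lambda(\gamma)=1$, apply (6) with $v'=0$. Suppose then that $\lambda(\gamma)<1$.

Identify $u\in\mathbb R^k$ with the measure $\sum u_j\epsilon_j$. Let $P$ be the joint density of $Y=(Y_1,\dots,Y_k)$, and put $F(y)=R(w+y)$ and $\Phi(x)=EF(x+Y)$. The function $F$ is concave and Lipschitz, so $\Phi$ is concave and twice continuously differentiable. For fixed $x$ with $|x|\le1$, the form

$$H(a,b)=-\partial_a\partial_b\Phi(x)=\int\partial_aF(x+y)\,\partial_bP(y)\,dy$$

is symmetric and non-negative definite. We need two bounds on it.

By (5), the values of $\partial_aF$ lie in an interval of length $\|a\|$. Also $\int\partial_bP=0$ and $\int(\partial_bP)^2/P=4\pi^2|b|^2$. Subtracting the midpoint of the interval and using the Schwarz inequality gives

$$|H(a,b)|\le\pi\|a\|\,|b|. \tag{10}$$

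The second bound is

$$H(a,a)\le5\pi\Omega|a|^2. \tag{11}$$

To prove it, let $|a|=1$, and let $\bar y$ be the center of the cube $[\alpha,\alpha+1]^k$. Take a line parallel to $a$ that meets the cube. Parametrize its points $y$ by $t=\langle y-\bar y,a\rangle$, let $I$ be the parameter interval of the points in the cube, and put $\xi(t)=F(x+y)$.

If $t$ is within distance $1$ of $I$, every coordinate of $x+y$ lies in $[1,\alpha+3]$. The measure $w'=w+x+y$ therefore gives each move a mass at least equal to its multiplicity among the $\epsilon_j$. It follows, by the Schwarz inequality, that $a=hw'$ with $|h|\le1$ and $\int h^2dw'\le|a|^2=1$. Hence

$$2\xi(t)-\xi(t+1)-\xi(t-1)\le\Omega$$

for such $t$. Now let $t\le t'$ be in $I$ and put $l=\lceil t'-t\rceil$. By concavity, one-sided derivatives of $\xi$ at $t$ and $t'$ differ by at most

$$[\xi(t)-\xi(t-1)]-[\xi(t+l+1)-\xi(t+l)]\le(l+1)\Omega\le(t'-t+2)\Omega.$$

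If $t^*$ is the point of $I$ nearest to zero, then $|t-t^*|\le|t|$ on $I$, and so $|\xi'(t)-\xi'(t^*)|\le(|t|+2)\Omega$. The integral of $\partial_aP$ along the line is zero, so $\xi'(t^*)$ may be subtracted from $\partial_aF$ on that line. Integration over the lines gives

$$H(a,a)\le\Omega\int\bigl(|\langle y-\bar y,a\rangle|+2\bigr)|\partial_aP(y)|\,dy\le\Omega\bigl(\tfrac12+2\bigr)2\pi,$$

which is (11).

Put $r_j=2^{-j}\gamma$ and $\lambda_j=\lambda(r_j)$, and let $L$ be an index with $\lambda_L<1$. For $0\le j\le L$, let $u^j$ attain the infimum in (9) at $r_j$. The differences $a^j=u^j-u^{j-1}$ satisfy $\|a^j\|\le3r_j$ and $|a^j|\le2\lambda_j$.

Because $H$ is symmetric, we may apply (10) to each pair of differences with the seminorm on the finer one and the Euclidean length on the coarser one. Thus

$$H(u^L-u^0,u^L-u^0)\le2\pi\sum_{j=1}^L|a^j|\sum_{l=j}^L\|a^l\|\le24\pi\sum_{j=1}^Lr_j\lambda_j\le48\pi\int_{r_{L+1}}^\gamma\lambda(r)\,dr.$$

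By Taylor's theorem, $Eg(X,u^L)=\Phi(0)+\partial_{u^L}\Phi(0)-\Phi(u^L)$ equals $\frac12H(u^L,u^L)$ for some $x$ with $|x|\le1$. This is at most $H(u^0,u^0)+H(u^L-u^0,u^L-u^0)$. From (6) and (11) we obtain

$$Eg(X,v)\le r_L+5\pi\Omega\lambda(\gamma)^2+48\pi\int_{r_{L+1}}^\gamma\lambda(r)\,dr.$$

If $\lambda_j<1$ for all $j$, let $L\to\infty$. Otherwise choose $L$ with $\lambda_L<1=\lambda_{L+1}$, so that $r_L=2\int_0^{r_{L+1}}\lambda(r)\,dr$. The lemma follows in either case. ∎

We return to (8). Let $A$ be the random set of indices $j$ for which $Z_j$ is drawn from the component $\varphi$. Define $\lambda^{(i)}$ by (9), with $v=\epsilon_i$ and with the moves $\epsilon_j$ for which $j\in A$ and $j<i$. Put $\Lambda=\omega(n)+B$ and

$$\psi_i=\inf_{\gamma>0}\Bigl\{\Lambda\lambda^{(i)}(\gamma)^2+\int_0^\gamma\lambda^{(i)}(r)\,dr\Bigr\}.$$

Consider the $i$th term on either side of (8). Condition on $A\cap\{1,\dots,i-1\}$, on the $Z_j$ with $j<i$ and $j\notin A$, and on $Z_i=t$. Apply Lemma 1 with $v=t\epsilon_i$ and with $t\gamma$ in place of $\gamma$. The function (9) for $t\epsilon_i$ is at most $(1+t)\lambda^{(i)}(r)$ at the point $tr$. The conditional expectation is therefore at most

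$$(16\Omega+tB)(1+t)^2\lambda^{(i)}(\gamma)^2+151\,t(1+t)\int_0^\gamma\lambda^{(i)}(r)\,dr.$$

Here $\Omega=\omega(m)\le(1+m/n)\omega(n)$, where the mass $m$ is independent of $Z_i$ and has conditional expectation at most $Cn$ given $A$. Averaging over $Z_i$ and the weights outside $A$, and then choosing $\gamma$, shows that the term is at most $CE\psi_i$. The event $i\in A$ has probability $c$ and is independent of $\psi_i$. Consequently

$$|\rho_n|\le CE\textstyle\sum_{i\in A,\ i\le n}\psi_i. \tag{12}$$

It remains to bound this sum for fixed $A$. Fix $r$, and set aside the moves with $\|\epsilon_i\|\le r$, for which $\lambda^{(i)}(r)=0$. Deal the other moves indexed by $A$, in order, into piles $1,2,\dots$. Each goes into the first pile on whose current contents it is not $r$-dependent. No pile receives more than $D(r)$ moves.

A move that passes the first $b$ piles has $b$ representations (3) with disjoint supports. Their average shows that $\lambda^{(i)}(r)^2\le1/b$. Thus at most $bD(r)$ indices have $\lambda^{(i)}(r)^2>1/b$. When $k>D(r)>0$ we take $b=\lceil k/D(r)\rceil-1\ge k/(2D(r))$, and we find that in all cases

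$$\text{the }k\text{th largest of the }\lambda^{(i)}(r)^2\text{ is at most }\min(1,2D(r)/k). \tag{13}$$

Now take the $m$ indices in (12) with the largest $\psi_i$, and fix $\gamma$. By (13), fewer than $m/2$ of them have $\lambda^{(i)}(\gamma)^2>4D(\gamma)/m$. Also by (13), the sum of $\lambda^{(i)}(r)$ over all $m$ of them is at most $3m\min(1,(D(r)/m)^{1/2})$. Averaging over those with $\lambda^{(i)}(\gamma)^2\le4D(\gamma)/m$ shows that the $m$th largest $\psi_i$ is at most

$$4\Lambda D(\gamma)/m+6\int_0^\gamma\min\bigl(1,(D(r)/m)^{1/2}\bigr)\,dr.$$

Together with (12), this proves

**THEOREM 1.** *Under* (A1) *and* (A2), *the procedure* (2) *satisfies, for every $n$ and every sequence of moves,*

$$|\rho_n|\le C\sum_{m=1}^n\ \inf_{\gamma>0}\Bigl\{\frac{(\omega(n)+B)D(\gamma)}{m}+\int_0^\gamma\min\bigl(1,(D(r)/m)^{1/2}\bigr)\,dr\Bigr\}. \tag{14}$$

*The constant $C$ depends only on the law of the weights. The expectations in $\rho_n$ may be read as upper or as lower integrals.*

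We apply the theorem first to totally bounded games. Faster rates result when the loss is curved in the following sense.

(A3) There is an $\eta>0$ such that, for all $\sigma,\sigma'\in N^*$, some $\sigma''\in N^*$ satisfies $\sigma''\le\frac12(\sigma+\sigma')-\eta(\sigma-\sigma')^2$ on $M$.

**COROLLARY 1.** *Assume* (A1) *and* (A2), *and let $J(r)$ be the largest number of points of $(M,d)$ at mutual distances greater than $r$. Then*

$$|\rho_n|/n\le C\int_0^B\min\bigl(1,(J(r)/n)^{1/2}\bigr)\,dr, \tag{15}$$

*which tends to zero if $(M,d)$ is totally bounded. If $J(r)\le Kr^{-q}$ for $r\le B$, where $q>0$, then uniformly in the moves*

$$|\rho_n|/n=\begin{cases}O(n^{-1/2}),&q<2,\\ O(n^{-1/2}\log n),&q=2,\\ O(n^{-1/q}),&q>2.\end{cases}$$

*If also* (A3) *holds and $q<2$, then $|\rho_n|/n=O(n^{-2/(2+q)})$.*

**PROOF.** A move within distance $r$ of an earlier one is $2r$-dependent on it, so $D(2r)\le J(r)$. Taking $\gamma=B$ in (14) and summing over $m$ gives (15), from which the three rates follow.

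Suppose that (A3) holds. In (4), let $\sigma_\pm=\sigma((1\pm h)w)$ and $f=\sigma_--\sigma_+$. Then

$$2R(w)-R((1+h)w)-R((1-h)w)\le\int hf\,dw-2\eta\int f^2dw\le\frac1{8\eta},$$

since $\int hf\,dw\le(\int f^2dw)^{1/2}$. Thus $\omega$ is bounded. The choice $\gamma=Bm^{-1/(2+q)}$ makes the $m$th term of (14) of order $m^{-2/(2+q)}$. ∎

**EXAMPLE.** In the game of absolute deviation on the unit square, $q=1$ and (2) is a randomly weighted median of the past moves. Its average regret is $O(n^{-1/2})$, where [9] obtains $O(n^{-1/3})$. The average regret of the unweighted median need not tend to zero [10].

The second application compares (2) with the best strategy for the particular game. Let $V_n$ be the infimum of the worst-case regret at stage $n$, taken over all strategies, including those that know the game and $n$.

**COROLLARY 2.** *Under* (A1) *and* (A2),

$$|\rho_n|\le C(V_n+B)\,(1+D(B/n))\log(en). \tag{16}$$

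**PROOF.** Take $\gamma=B/n$ in (14). It then suffices to show that $\omega(n)\le128V_n+2B$, which we do by Le Cam's two-point method.

Let $w$ and $h$ be as in (4), with $m=w(M)\le n$, and let $\Delta$ be the corresponding value. If $m\le2$, then $\Delta\le2B$. Otherwise let $P_\pm$ be the normalizations of $(1\pm h)w$, whose masses are positive and sum to $2m$. For every $\sigma$,

$$[P_+\sigma-R(P_+)]+[P_-\sigma-R(P_-)]\ge\Delta/(2m).$$

The Hellinger affinity of $P_+$ and $P_-$ is at least $m^{-1}\int(1-h^2)^{1/2}dw\ge1-1/m$. For $k\le m$, the measure $\min(P_+^k,P_-^k)$ therefore has mass at least $\frac12(1-1/m)^{2k}\ge\frac1{32}$.

Draw the moves independently from $P_+$ or from $P_-$. At each of the first $\lceil m\rceil$ stages, the two expected excess losses of any strategy sum to at least $\Delta/(64m)$. At later stages they are non-negative. Since $ER(G_n)\le R(P_\pm)$ under $P_\pm$, we obtain $2V_n\ge\Delta/64$. ∎

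As $D\le|M|$, inequality (16) carries the factor $|M|\log n$ of [7] over to infinite $M$, for bounded losses and with $V_n+B$ in place of $V_n$.

**3. Games with smooth loss.** The number $D(r)$ can be far smaller than $J(r)$, because (3) permits linear combinations. Through this the same procedure profits from smoothness of any order.

Let $M=[0,1]^p\times\mathcal Y$, where $\mathcal Y$ is either a single point or $[0,1]$. The second case accommodates regression. We use the condition

(A4) There are constants $s>0$, $K$ and $\kappa$ such that, for each subcube $Q$ of $[0,1]^p$ with side $h$, every $\sigma\in N^*$ is within $Kh^s$ on $Q\times\mathcal Y$ of a polynomial of degree at most $\kappa$.

By Taylor's theorem, (A4) holds when $M=[0,1]^p$ and $N^*$ is bounded in the Hölder norm of order $s$. No assumption is made about the way in which the loss depends on player II's action.

**THEOREM 2.** *Assume* (A1) *and* (A2), *and use the procedure* (2). *The following bounds hold uniformly in the moves.*

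(i) *Under* (A4),

$$|\rho_n|/n=\begin{cases}O(n^{-1/2}),&s>p/2,\\ O(n^{-1/2}\log^{3/2}n),&s=p/2,\\ O((n^{-1}\log n)^{s/p}),&s<p/2.\end{cases}$$

(ii) *Under* (A3) *and* (A4) *with $s>p/2$, we have $|\rho_n|/n=O((n^{-1}\log n)^{2s/(2s+p)})$.*

(iii) *Suppose that $M=[0,1]^p$ and that the loss functions have uniformly bounded holomorphic extensions to one complex neighborhood of $M$. Then $|\rho_n|=O((V_n+1)\log^{2p+2}n)$.*

**PROOF.** All three parts rest on an estimate of $D$. Its proof uses the determinant argument of Awerbuch and Kleinberg [2].

**LEMMA 2.** *Let $0<\delta\le\Theta$. Suppose that $M$ is partitioned into $J$ cells, each carrying a map $\chi$ into $[-1,1]^l$. Suppose that on each cell every $\sigma\in N^*$ is within $\delta$ of a function $\langle\theta,\chi\rangle$ with $\sum_j|\theta_j|\le\Theta$. Then*

$$D((4l+6)\delta)\le4Jl^2\log_2(l^{1/2}\Theta/\delta).$$

**PROOF.** Consider the terms of a sequence that fall in one cell, and put $\tau=\delta/\Theta$. Define the volume of a pile of moves as the largest absolute determinant of $l$ vectors, chosen from the images of those moves under $\chi$ and from $\tau$ times the coordinate vectors. The volume is at least $\tau^l$. By Hadamard's inequality it is at most $l^{l/2}$.

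Deal the terms in order into $4l$ piles, placing each in the first pile whose volume it more than doubles. A pile receives at most $l\log_2(l^{1/2}/\tau)$ terms.

Suppose that a term $\epsilon$ enters no pile. For each pile, Cramer's rule applied to a maximizing set of vectors gives

$$\chi(\epsilon)=\textstyle\sum_ju_j\chi(\epsilon_j)+\tau z.$$

The sum has at most $l$ terms, all from that pile, and each $u_j$ and each coordinate of $z$ is at most $2$ in absolute value. Hence $|u|^2\le4l$, and for every $\sigma$,

$$|(\epsilon-\textstyle\sum_ju_j\epsilon_j)\sigma|\le(1+2l)\delta+2\tau\Theta=(2l+3)\delta.$$

The average of these $4l$ representations has a coefficient vector of length at most $1$. So $\epsilon$ is $(4l+6)\delta$-dependent on its predecessors. In a sequence with no such dependence every term enters a pile, and the lemma follows. ∎

For (i) and (ii), divide $[0,1]^p$ into $k^p$ equal cubes. On each resulting cell let $\chi$ list the monomials of degree at most $\kappa$, in coordinates that map the cell onto a unit cube. The polynomials in (A4) are bounded by $B+K$ on the cell, so $l$ and $\Theta$ may be taken independent of $k$. Lemma 2 with $\delta=Kk^{-s}$ gives

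$$D(r)=O(r^{-p/s}\log(1/r))\qquad\text{as }r\to0.$$

Part (i) follows from (14) with $\gamma=B$. For (ii), recall that $\omega$ is bounded under (A3). The range $r<1/n$ contributes at most $1/n$ to each integral in (14), and $D(r)=O(r^{-p/s}\log n)$ for $r\ge1/n$. The choice $\gamma=(m^{-1}\log n)^{s/(2s+p)}$ makes the $m$th term of order $(m^{-1}\log n)^{2s/(2s+p)}$.

For (iii), divide $M$ into a fixed number of small cubes and rescale each to $[-1,1]^p$. If the cubes are small enough, Cauchy's estimates bound every Taylor coefficient of total degree $j$ by a constant times $2^{-j}$. Keep the terms of degree less than $k$ in each variable. Then Lemma 2 applies with $l=k^p$, $\Theta$ constant, and $\delta$ a constant times $2^{-k}$. Taking $k$ to be a large multiple of $\log n$ gives $D(B/n)=O(\log^{2p+1}n)$, and (16) completes the proof. ∎

**EXAMPLE.** Let player I choose $(x,y)\in[0,1]^p\times[0,1]$. Let player II choose a function $\beta:[0,1]^p\to[0,1]$ from a closed Hölder ball of order $s$, with loss $(y-\beta(x))^2$. Compactness gives (A1), the midpoint of two functions gives (A3) with $\eta=\frac1{16}$, and Taylor approximation of $\beta$ gives (A4).

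Here (2) is least squares with random weights. Up to logarithmic factors, its average regret is at most of order $n^{-2s/(2s+p)}$ for $s\ge p/2$ and $n^{-s/p}$ for $s\le p/2$. These are the minimax exponents; see Rakhlin and Sridharan [14].

**EXAMPLE.** A standard construction shows that the exponents in Theorem 2(i) cannot be improved. Let $b$ be an infinitely differentiable function, supported inside the unit cube, with maximum $1$ and minimum $-1$. Place a rescaled copy $b_j$ in each of $k^p\le n$ equal subcubes. Let $N^*$ consist of the functions

$$1+k^{-s}\textstyle\sum_j\theta_jb_j,\qquad\theta_j=\pm1.$$

Their Hölder norms of order $s$ are bounded independently of $k$.

Choose one maximum point and one minimum point of each $b_j$, and draw the moves independently and uniformly from these $2k^p$ points. Every strategy has expected loss $1$ at each stage, while $nR(G_n)=n-k^{-s}\sum_j|S_nb_j|$. The variable $S_nb_j$ has second moment $v=n/k^p\ge1$ and fourth moment at most $4v^2$. Hölder's inequality gives $E|S_nb_j|\ge\frac12v^{1/2}$, and therefore

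$$V_n/n\ge\tfrac12k^{-s}(k^p/n)^{1/2}.$$

The choices $k=1$ and $k=\lfloor n^{1/p}\rfloor$ give the orders $n^{-1/2}$ and $n^{-s/p}$.

For $p=1$ and $s=1/q\le1$, these games have $J(r)\le Kr^{-q}$ with $K$ independent of $k$. For $k=1$ only two moves are needed. Thus, in the absence of (A3), the rates in Corollary 1 for $q\ne2$ are exact up to constants over the corresponding classes of games.

**4. Additive perturbations.** Hannan's procedure has the form

$$\sigma_i=\sigma(S_{i-1}+W_i), \tag{17}$$

where the $W_i$ are random finite non-negative measures whose laws depend neither on the loss nor on the moves. Gilliland's procedure has this form apart from its rounding. We show that no such procedure has the rates of Corollary 1 on $[0,1]^p$ when $p\ge2$.

Give $M=[0,1]^p$ the maximum norm. A function $f$ on $M$ with $|f|\le1$ and Lipschitz constant at most $1$ defines a two-action game with loss functions $1$ and $1+f$. In all these games (2) has average regret $O(n^{-1/2})$, by Theorem 1 and by Lemma 2 with one cell and $\chi=(1,f)$.

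**THEOREM 3.** *There is a constant $c_p>0$ with the following property. For every $n\ge8$ and every procedure of the form* (17), *even one whose perturbations depend on $n$, one of these games and some sequence of moves give $\rho_n/n\ge c_pn^{-1/(p+1)}$.*

**PROOF.** Let $\rho$ be the supremum of $\rho_n$ over these games and all sequences, and put $L=\lfloor32\rho\rfloor+1$. If $L>n$, then $\rho\ge n/32$, so we assume $L\le n$. The procedure takes the first action when $(S_{i-1}+W_i)f>0$ and the second when this quantity is negative.

We first show that the perturbations cannot often be large. Let $f_0(x)=x_1-\frac14$ and $f_1(x)=\frac34-x_1$, and let $I$ be a block of at most $L$ consecutive stages. In the game $f_j$, let player I use a point where $f_j=-\frac14$ during $I$, and a zero of $f_j$ at all other stages. This gives

$$\rho\ge\tfrac14\textstyle\sum_{i\in I}\Pr\{W_if_j\ge L/4\}.$$

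Since $f_0+f_1=\frac12$, it follows that $\sum_{i\in I}\Pr\{W_i(M)\ge L\}\le8\rho$. The $n$ stages split into at most $2n/L$ such blocks. Hence

$$\textstyle\sum_1^n\Pr\{W_i(M)<L\}\ge n/2.$$

Take $k=\lceil(4L)^{1/p}\rceil$ and consider the $k^p$ disjoint open subcubes of side $1/k$. When $W_i(M)<L$, at least half of them have $W_i$-measure less than $\frac12$. Some subcube $Q$ therefore satisfies

$$\textstyle\sum_1^n\Pr\{W_i(Q)<\frac12\}\ge n/4. \tag{18}$$

Put $h=1/(4k)$. Let $f$ be the difference of two pyramids of height $h$ and slope $1$ with disjoint bases in $Q$. Consider a sequence of moves at which $f$ takes the values $h/2,-h,h,-h,\dots$, and a second sequence at which it takes the opposite values.

We add the expected losses of the procedure on the two sequences, measured relative to the first action. The contributions of stage $1$ cancel. At a later stage $i$, one sequence has $S_{i-1}f=-h/2$ and $f(\epsilon_i)=h$, and the other has both signs reversed. Their joint contribution is at least

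$$h\bigl[\Pr\{W_if<h/2\}-\Pr\{W_if\le-h/2\}\bigr]\ge h\Pr\{W_i(Q)<\tfrac12\}.$$

By (18), $2\rho\ge h(n/4-1)$, so $\rho\ge n/(64k)$. Since $k\le2(128\rho+4)^{1/p}$, the theorem follows. ∎

**5. Concluding remarks.** Only the law of each $X_{i-1}$ enters the proof of Theorem 1, so the weights may be drawn afresh at every stage. The strategy then depends only on $i$, $G_{i-1}$ and artificial randomization, as is required in [9]. Since the procedure does not refer to $M$, the quantities $D$, $J$ and $\omega$ may be computed for any subset of $M$ that contains the moves actually made. If those moves lie on a set of low dimension, the rate for that dimension is obtained automatically.

No measurable choice of Bayes responses is needed for Theorem 1. Inequality (7) places $\epsilon_i\sigma_i$ between two Borel functions of the weights, and only those functions are integrated.

Some limitations should be recorded. The bounds concern the expected regret in each game, and not the expectation of the largest regret over a class of games. We have not determined whether the logarithmic factors in Corollary 1 and Theorem 2 are necessary for this procedure.

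Finally, (2) does not replace Gilliland's Theorem 2 on countable games whose loss functions are bounded in $l_1$. Let $M=\{1,2,\dots\}$, let $N^*$ consist of zero and the indicators of single points, and let $\epsilon_i=i$. The indicator of $i$ is Bayes against every measure carried by the earlier moves, and choosing it at each stage gives $\rho_n=n$. In this game $D(r)$ is infinite for all $r<1$.

## REFERENCES

[1] ABERNETHY, J., LEE, C., SINHA, A. and TEWARI, A. (2014). Online linear optimization via smoothing. *Proc. 27th Conf. Learning Theory.*

[2] AWERBUCH, B. and KLEINBERG, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

[3] CESA-BIANCHI, N., GAILLARD, P., GENTILE, C. and GERCHINOVITZ, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *Proc. 30th Conf. Learning Theory.*

[4] CESA-BIANCHI, N. and LUGOSI, G. (1999). On prediction of individual sequences. *Ann. Statist.* **27** 1865–1895.

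[5] DEWASURENDRA, P. (2026). Dirichlet follow-the-leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656.

[6] DUDLEY, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis* **1** 290–330.

[7] FRONGILLO, R., LUO, H., MEHTA, N. A. and SCHNEIDER, J. (2026). Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866.

[8] GAILLARD, P. and GERCHINOVITZ, S. (2015). A chaining algorithm for online nonparametric regression. *Proc. 28th Conf. Learning Theory.*

[9] GILLILAND, D. C. (1969). Approximation to Bayes risk in sequences of non-finite games. *Ann. Math. Statist.* **40** 467–474.

[10] HANNAN, J. F. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* **3** 97–139.

[11] KLEINBERG, R., PAES LEME, R., SCHNEIDER, J. and TENG, Y. (2023). U-calibration: forecasting for an unknown agent. *Proc. 36th Conf. Learning Theory.*

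[12] LI, Z. and TEWARI, A. (2018). Sampled fictitious play is Hannan consistent. *Games Econom. Behav.* **109** 401–412.

[13] LIAUTAUD, P., GAILLARD, P. and WINTENBERGER, O. (2025). Minimax adaptive online nonparametric regression over Besov spaces. *Adv. Neural Inf. Process. Syst.* **38**.

[14] RAKHLIN, A. and SRIDHARAN, K. (2014). Online non-parametric regression. *Proc. 27th Conf. Learning Theory.*

[15] RUBIN, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

[16] RUSSO, D. and VAN ROY, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Adv. Neural Inf. Process. Syst.* **26**.
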